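# Sampling in high dimensions using regeneration without replacement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive Restore samples from a density $\pi$ on $\mathbb R^d$ by running a Brownian motion that stores some of its past positions and regenerates from them. It was proposed in the hope that regenerating as rarely as possible would avoid the curse of dimensionality, but it converges slowly in experiments once $d$ is moderately large. We show that this slowness is intrinsic, and then remove it. For $d\ge6$ and every target covered by its convergence theorem, the error of adaptive Restore after storing $n$ points is almost surely of exact order $n^{-\gamma}$, where $\gamma<4/(d+2)$. This bound is sharp. Using each stored point only once recovers the Monte Carlo rate, although the cost can still be exponential in $d$. Adding one auxiliary coordinate removes that cost too. The resulting sampler, whose local moves do not depend on $\pi$, estimates expectations to accuracy $\delta$ in $\widetilde O(\beta^2C_P^2d^2\delta^{-2})$ steps from a warm start, for every $\beta$-smooth target with Poincaré constant $C_P$. It remains polynomial from an exponentially poor start.

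## 1. Introduction

Much of Bayesian computation reduces to estimating $\pi(f)=\int f\pi\,dx$, where $\pi=e^{-U}/Z$ is a density on $\mathbb R^d$ and $Z$ is unknown. Regenerative samplers are attractive for this task because their output splits into independent tours. Their weakness is dimension. Regenerations obtained by splitting a Markov chain (Mykland, Tierney and Yu, 1995) typically become exponentially rare as $d$ grows (Gilks, Roberts and Sahu, 1998).

The Restore sampler of Wang et al. (2021) builds regeneration into the dynamics. Like quasi-stationary Monte Carlo (Pollock et al., 2020), it can use plain Brownian motion for its local moves, with the target entering through a killing rate. McKimm et al. (2022) proposed *adaptive Restore*, which uses the smallest possible rate and learns the matching regeneration distribution $\mu^+$ by storing points. They proved almost sure convergence, without a rate. A formal Gaussian calculation led them to regard minimal regeneration as the most promising way around the curse of dimensionality. However, their sampler failed to converge on a nearly Gaussian posterior with $d=25$, and they left higher dimensions to future work.

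This article explains the failure and constructs a Restore sampler of polynomial complexity. There are three steps.

First, we find the rate of adaptive Restore. The exponent is the spectral gap $\gamma$ of an explicit operator, and we prove that
$$\gamma<\frac4{d+2}\qquad\text{for every admissible target.}$$
No smaller constant is possible. From dimension six onwards, the usual central limit theorem therefore always fails. Preconditioning and reparametrisation cannot help, since they only produce another target.

Second, we remove each stored point when it is used. This gives mean squared error $O(1/N)$ after $N$ regenerations, with independent tours and memory of order $\sqrt N$. It also allows standard Restore to be run with any positive regeneration constant. Nevertheless, there are well-conditioned log-concave targets on which it needs exponentially many regenerations.

Third, we apply the same scheme to a target on $\mathbb R^{d+1}$ whose marginal is $\pi$. Suppose that $\|\nabla^2U\|\le\beta$, that $\pi$ has Poincaré constant $C_P$, and that the initial density is at most $M\pi$. Our main result is that, after $N$ steps,
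$$\big(\mathbb E|\hat f_N-\pi(f)|^2\big)^{1/2}\le c\,\|f\|_\infty\,\frac{(1+\beta C_P)(d+\log MN)\log MN}{\sqrt N},\tag{1}$$
where $c$ is an absolute constant. Each step uses at most two evaluations of $U$ and one each of $\nabla U$ and $\Delta U$. There is no Metropolis correction, burn-in or convexity assumption. We know of no earlier bound polynomial in $d$, over a comparable class of targets, for a Restore or quasi-stationary sampler with Brownian local dynamics.

Section 2 recalls Restore and its adaptive version, and Section 3 describes the new samplers. Section 4 contains the theory, beginning with an account of related work. Section 5 gives examples and Section 6 discusses what remains open.

## 2. The Restore process

### 2.1. Minimal regeneration

Define
$$\tilde\kappa=\frac{\Delta\pi}{2\pi}=\frac12\big(|\nabla U|^2-\Delta U\big),\qquad \kappa^\pm=\max(\pm\tilde\kappa,0).$$
Standard Restore follows a Brownian motion and, at rate $\tilde\kappa+C\mu/\pi$, jumps to an independent draw from a density $\mu$. The constant $C$ must be large enough to make this rate nonnegative. The smallest possible rate is $\kappa^+$, which corresponds to
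$$\mu^+=\kappa^-\pi/C^+,\qquad C^+=\pi(\kappa^-).$$
In general one cannot draw from $\mu^+$ directly.

### 2.2. Adaptive Restore

A *life* from $x$ is a Brownian motion $B$ started at $x$ and killed at rate $\kappa^+(B_t)$. Write $T$ for its duration and $I(f)=\int_0^Tf(B_t)\,dt$. During the life, the current position is stored at rate $\kappa^-(B_t)$. The stored positions form a point measure $\xi$.

Fix $a>0$ and a probability measure $\mu_0$. Adaptive Restore is the process $(X_t)$ obtained by concatenating lives. When the points stored so far are $z_1,\dots,z_n$, a new life starts from
$$\mu_n=\frac{a\mu_0+\sum_{i\le n}\delta_{z_i}}{a+n}.$$
Stored points are thus sampled with replacement.

## 3. Regenerating without replacement

### 3.1. Single-use Restore

*Single-use Restore* also concatenates lives, but keeps the stored points in a *pool*. A new life starts from the most recently stored point of the pool, and that point is removed. If the pool is empty, the life starts from a *fresh* draw from $\mu_0$. The segments between fresh draws are independent and identically distributed, and we call them tours.

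The dependence of this scheme on dimension can be anticipated as follows. The expected long-run progeny of a point $x$ is proportional to $\pi(x)$. The future is therefore controlled by points typical of the density proportional to $\pi^2$. For a Gaussian target, such points have exponentially small probability under $\pi$. We next change the target so that this mismatch disappears.

### 3.2. Lifted Restore

On $\mathbb R^d\times\mathbb R$ put
$$p(x,v)=\frac1{1+e^{U(x)-v}},\qquad h=p^2,\qquad \Gamma(dx\,dv)=Z^{-1}e^{-v}\,dx\,dv,\qquad\Pi=h\Gamma.$$
Since $e^{-v}p^2=e^{-U}\partial_vp$, under $\Pi$ the variables $x$ and $p$ are independent, $x$ has law $\pi$, and $p$ is uniform on $(0,1)$.

For a parameter $\sigma>0$, take the local dynamics to be Brownian motion with a constant drift in the extra coordinate:
$$L=\tfrac12\Delta_x+\tfrac{\sigma^2}2(\partial_v^2-\partial_v).$$
Its transition kernel is symmetric with respect to $\Gamma$. Direct differentiation gives the signed rate associated with $\Pi$:
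$$\kappa:=\frac{Lh}h=(1-p)\Big[(2-3p)|\nabla U|^2+(1-3p)\sigma^2-\Delta U\Big].\tag{2}$$
Expected progeny is now proportional to $h$, which is at most $1$ and has mean $1/3$ under $\Pi$. Moreover, the probability measure $\widehat\Pi=3h\Pi$ also has $x$-marginal $\pi$.

Let $\bar\kappa$ be (2) with $|\nabla U|^2$ replaced by $\min(|\nabla U|^2,\sigma^2)$. Put
$$K=4\sigma^2,\qquad b=1-\kappa/K,\qquad\bar b=1-\bar\kappa/K.$$
We will require $|\Delta U|\le\sigma^2/4$, which ensures $0<\bar b<2$. Simulating the single-use scheme by Poisson thinning at rate $K$ gives the following algorithm.

**Algorithm 1 (Lifted Restore).** Start with an empty pool. For $i=1,\dots,N$:

1. If the pool is nonempty, remove its most recent point $Y_i=(x,v)$. Otherwise draw $x\sim\mu_0$ and $q\sim\mathcal U(0,1)$ independently, and set $v=U(x)+\log\frac q{1-q}$ and $Y_i=(x,v)$.
2. Draw $\tau\sim\mathrm{Exp}(K)$. Given $\tau$, draw independently $x_i\sim\mathcal N(x,\tau I)$ and $v_i\sim\mathcal N(v-\sigma^2\tau/2,\sigma^2\tau)$. Set $X_i=(x_i,v_i)$.
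3. Draw $u\sim\mathcal U(0,1)$ and add $\lfloor\bar b(X_i)+u\rfloor$ copies of $X_i$ to the pool.

Return
$$\hat f_N=\frac{\sum_{i\le N}h(X_i)f(x_i)}{\sum_{i\le N}h(X_i)}.$$

### 3.3. Connections with diffusion Monte Carlo and slice sampling

A tour of single-use Restore explores the family tree of a critical branching Brownian motion. Sampling a ground state by births and deaths is the principle of diffusion Monte Carlo (Anderson, 1975). Nemec (2010) gave heuristic and numerical evidence that the cost of that method grows exponentially in a power of the system size. Depth-first exploration in independent tours is used in the PERM algorithm of Grassberger (1997).

The measure $\Pi$ is a smoothed form of the augmented target in slice sampling (Neal, 2003). The unsmoothed form is used for log-concave sampling by Kook and Vempala (2025). Its role here is to make the expected progeny of a particle comparable to a constant.

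## 4. Theory

### 4.1. Summary of results and related work

Sections 4.2–4.4 concern adaptive Restore. For reinforced approximations of quasi-stationary distributions on finite spaces, it is known that a spectral ratio determines whether a central limit theorem holds (Benaïm and Cloez, 2015; Blanchet, Glynn and Zheng, 2016). The same transition occurs in Pólya urns (Janson, 2004), including balanced urns with infinitely many colours (Janson, Mailler and Villemonais, 2021). Adaptive Restore is an unbalanced urn with infinitely many colours, and we treat it by the embedding of Athreya and Karlin (1968).

The new feature is that dimension alone forces the urn into its slow phase. To prove this we use the conformal test functions of Hersch (1970), which El Soufi and Ilias (2000) applied to second eigenvalues of Schrödinger operators. The geometric argument is theirs, adapted to our setting.

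Sections 4.5 and 4.6 concern the new samplers. Both rest on a balance identity for the pool and on a Poisson equation. We also use the ground state transform, which Wang et al. (2019) used to relate quasi-stationary convergence to the Langevin diffusion for $\pi^2$. That work concerns the conditioned law, rather than the cost of approximating it. Section 4.6 needs only Lemma 4.4 from the preceding subsections.

Throughout, $c$ is a constant that may change from line to line. In Sections 4.2–4.5 it may depend on the target, the initialisation and the test function. In Section 4.6 it is absolute.

### 4.2. The birth operator

**Assumption 1.** We have $d\ge3$, the density $\pi$ is smooth and positive, and $\mathcal X=\{\tilde\kappa\le0\}$ is compact.

**Assumption 2.** We have $\sup_x\mathbb E_xT<\infty$.

For $d\ge3$, Assumption 1 is contained in the hypotheses of McKimm et al. (2022). Assumption 2 is needed only for time averages, and holds when $\liminf_{|x|\to\infty}\tilde\kappa(x)>0$.

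Define
$$Gf(x)=\mathbb E_xI(f),\qquad\mathcal Af(x)=\mathbb E_x\xi(f)=G(\kappa^-f)(x).$$
Let $\mathcal H=L^2(\kappa^-dx)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$.

**Lemma 4.1.** *Under Assumption 1, $\pi$ is bounded, $\mathcal A\pi=\pi$, lives are almost surely finite, and $\sup_x\mathbb E_x\xi(1)^2<\infty$. On $\mathcal H$ the operator $\mathcal A$ is compact, self-adjoint and nonnegative, with simple largest eigenvalue $1$. Some power of $\mathcal A$ maps $\mathcal H$ continuously into the bounded functions on $\mathbb R^d$.*

*Proof.* Outside $\mathcal X$ the integrable function $\pi$ is subharmonic. By the mean value inequality on unit balls, it tends to zero at infinity. Itô's formula gives
$$\pi(x)=\mathbb E_x[\pi(B_t);t<T]+\mathbb E_x\int_0^{t\wedge T}(\kappa^-\pi)(B_s)\,ds.$$
By transience, letting $t\to\infty$ gives $\mathcal A\pi=\pi$. The kernel of $G$ is symmetric, so for $f\ge0$,
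$$\langle Gf,\pi\rangle=\int f\,\mathcal A\pi\,dx=\pi(f).\tag{3}$$
Taking $f=1$ shows that $\mathbb P_x(T=\infty)$ vanishes at some $x$. This function is invariant for the killed semigroup, which has a positive density, so it vanishes everywhere.

We have $0<G(x,y)\le c|x-y|^{2-d}$, and $\kappa^-$ is bounded with compact support. Hence $\mathcal A1$ is bounded, and so is $\mathbb E_x\xi(1)^2=\mathcal A1(x)+2\mathcal A^21(x)$. The kernel is weakly singular on a bounded set, which gives compactness. Young's inequality takes $L^r(\mathcal X)$ to $L^{r'}(\mathcal X)$ whenever $1/r-1/r'<2/d$, and iteration gives the last assertion. Self-adjointness and nonnegativity are inherited from $G$. By the Perron–Frobenius theorem, the largest eigenvalue is simple with a positive eigenfunction. That eigenfunction is not orthogonal to $\pi$, so the eigenvalue is $1$. ∎

Let $\lambda$ be the second eigenvalue of $\mathcal A$, let $\mathcal H_\lambda$ be its eigenspace, and put
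$$\gamma=1-\lambda>0.$$
The next result shows that $\lambda>0$. We extend each $\phi\in\mathcal H_\lambda$ to a bounded function on $\mathbb R^d$ by $\phi=\lambda^{-1}\mathcal A\phi$.

### 4.3. A universal bound on the gap

**Proposition 4.2.** *Under Assumption 1, $\gamma<4/(d+2)$. For each $d\ge3$, the supremum of $\gamma$ over targets satisfying Assumptions 1 and 2 equals $4/(d+2)$.*

*Proof.* Let $\mathcal Q(u)=\int(\frac12|\nabla u|^2+\kappa^+u^2)\,dx$. This is the quadratic form of the operator whose inverse is $G$. By the Cauchy–Schwarz inequality in its spectral representation, $(\int u\varphi)^2\le\mathcal Q(u)\int\varphi\,G\varphi$. Taking $\varphi=\kappa^-u$ gives, for $u$ in the form domain,
$$\|u\|^2\le\lambda\,\mathcal Q(u)\qquad\text{if }\langle u,\pi\rangle=0.\tag{4}$$
For a smooth compactly supported $\chi$, integration by parts gives $\mathcal Q(\chi\pi)=\|\chi\pi\|^2+\frac12\int|\nabla\chi|^2\pi^2$. Let $\chi\uparrow1$ with $\nabla\chi\to0$ uniformly. Since $\pi\in L^2$, we obtain $\pi\in H^1(\mathbb R^d)$ and $\mathcal Q(\pi)=\|\pi\|^2$.

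*Test functions.* For $z\in\mathbb R^d$ and $r>0$, define
$$\Theta(x)=\frac{\big(2r(x-z),\,r^2-|x-z|^2\big)}{r^2+|x-z|^2},\qquad\varrho(x)=\frac{2r}{r^2+|x-z|^2},\qquad w=\frac{d(d-2)}8\varrho^2.$$
The map $\Theta:\mathbb R^d\to\mathbb S^d$ is an inverse stereographic projection, with conformal factor $\varrho$. Thus $\frac12\sum_j|\nabla\Theta_j|^2=4w/(d-2)$.

The function $\psi=\varrho^{(d-2)/2}$ satisfies $-\frac12\Delta\psi=w\psi$. Writing $u\in H^1$ as $\psi\cdot(F\circ\Theta)$, integration by parts and a change of variables give
$$\frac12\int|\nabla u|^2-\int wu^2=\frac12\int_{\mathbb S^d}|\nabla F|^2,\qquad\int wu^2=\frac{d(d-2)}8\int_{\mathbb S^d}F^2.\tag{5}$$

Choose $(z,r)$ to minimise
$$\int\log\big(r+|x-z|^2/r\big)\,\kappa^-\pi^2\,dx.$$
The logarithm is at least each of $\log r$, $\log(2|x-z|)$ and $2\log|x-z|-\log r$. The integral therefore tends to infinity as $(z,r)$ leaves compact sets, so a minimiser exists. The first-order conditions say that $\langle\Theta_j\pi,\pi\rangle=0$ for $j=1,\dots,d+1$.

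*The bound.* Apply (4) to each $\Theta_j\pi$ and sum, using $\sum_j\Theta_j^2=1$. This gives
$$\|\pi\|^2\le\lambda\Big(\mathcal Q(\pi)+\frac4{d-2}\int w\pi^2\Big).$$
By (5), $\int w\pi^2\le\frac12\int|\nabla\pi|^2<\mathcal Q(\pi)=\|\pi\|^2$. Hence $\lambda>(d-2)/(d+2)$, as required.

*Sharpness.* Now take $z=0$ and $r=1$. Let $\chi_R$ be smooth with values in $[0,1]$, equal to $1$ for $|x|\le R$ and to $0$ for $|x|\ge2R$. Let $k_R$ be smooth, zero for $|x|\le2R$, positive elsewhere, and equal to $1$ for $|x|\ge3R$. Put
$$\theta_R=\inf_{u\in H^1}\frac{\int(\frac12|\nabla u|^2+k_Ru^2)}{\int\chi_Rwu^2}.$$
Testing with cutoffs of $\psi$ supported in $|x|\le R$ shows that $\limsup_{R\to\infty}\theta_R\le1$.

The numerator is equivalent to the squared $H^1$ norm, so by Rellich's theorem there is a nonnegative minimiser. It solves $\frac12\Delta u=(k_R-\theta_R\chi_Rw)u$, and is therefore smooth, positive and exponentially decaying. After normalisation it is a target $\pi$ satisfying both assumptions, with $\kappa^+=k_R$ and $\kappa^-\le\theta_Rw$.

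For this target $G$ maps $L^2$ into $H^1$. Take a nonzero $\phi\in\mathcal H_\lambda$, and then a nonzero $u$ in the span of $\pi$ and $\phi$ with $\int wu\psi=0$. The eigenvalue equations give $\lambda\mathcal Q(u)\le\|u\|^2$. The corresponding $F$ has mean zero, so $\int_{\mathbb S^d}|\nabla F|^2\ge d\int_{\mathbb S^d}F^2$. By (5),
$$\lambda\mathcal Q(u)\le\theta_R\int wu^2\le\theta_R\,\frac{d-2}{d+2}\,\mathcal Q(u).$$
Letting $R\to\infty$ completes the proof. ∎

### 4.4. The rate of adaptive Restore

**Theorem 4.3.** *Suppose that Assumption 1 holds and that $\gamma<1/2$, which is automatic when $d\ge6$. For every $a>0$ and $\mu_0$ there is a random $\Phi\in\mathcal H_\lambda$ with the following properties.*

*(i) For each nonzero $\phi\in\mathcal H_\lambda$, almost surely $\langle\phi,\Phi\rangle\ne0$.*

*(ii) For each bounded measurable $f$, almost surely,*
$$n^\gamma\big(\mu_n(f)-\mu^+(f)\big)\longrightarrow\langle f-\mu^+(f),\Phi\rangle.$$

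*(iii) If Assumption 2 also holds, then almost surely,*
$$t^\gamma\Big(\frac1t\int_0^tf(X_s)\,ds-\pi(f)\Big)\longrightarrow(C^+)^\lambda\int\big(f-\pi(f)\big)\Phi\,dx.$$

By (i), each limit is almost surely nonzero for every $f$ outside a proper closed subspace of the bounded functions. Examples are $f=\phi$ in (ii) and $f=\kappa^-\phi$ in (iii).

*Proof.* Introduce an artificial time $s$ and a measure $m_s$, with $m_0=a\mu_0$. At rate $m_s(dx)$, run a life from $x$ instantaneously and add its point measure $\xi$ to $m_s$. The successive lives have the same law as those of adaptive Restore.

Since $\mathcal A1$ is bounded, $m_s(1)$ has finite mean and there is no explosion. Also $\mathbb Em_s(\pi)=e^sm_0(\pi)$. All stored points lie in $\mathcal X$, where $\pi$ is bounded below, so $\mathbb Em_s(1)\le ce^s$.

For bounded $\varphi$, the process $u\mapsto m_u(e^{(s-u)\mathcal A}\varphi)$ is a martingale on $[0,s]$. Its quadratic variation and Lemma 4.1 give
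$$\mathbb Em_s(\varphi)^2\le c\|e^{s\mathcal A}\varphi\|_\infty^2+c\int_0^s\|e^{(s-u)\mathcal A}\varphi\|_\infty^2\,e^u\,du.\tag{6}$$

*The leading modes.* Let $\phi$ be $\pi$ or a nonzero element of $\mathcal H_\lambda$, and let $\lambda'>1/2$ be its eigenvalue. By (6), the martingale $e^{-\lambda's}m_s(\phi)$ is bounded in $L^2$. Call its limit $W(\phi)$. We have $\mathbb EW(\phi)^2>0$, because $\mathbb E_x\xi(\phi)^2\ge\mathcal A(\phi^2)(x)>0$.

We claim that $W(\phi)\ne0$ almost surely. Decomposing at the time $\tau\sim\mathrm{Exp}(a)$ of the first life gives
$$W(\phi)=e^{-\lambda'\tau}(W'+W'').$$
Here $W'$ is a copy of $W(\phi)$, $W''$ comes from the points stored in the first life, and $\tau,W',W''$ are independent. Since $\tau$ has a density, $W(\phi)$ has no nonzero atom. Consequently
$$\mathbb P(W(\phi)=0)=\mathbb P(W'=0)\,\mathbb P(W''=0).$$
If this probability were positive, then $W''=0$ almost surely. That would give $\mathbb EW(\phi)^2=\mathbb Ee^{-2\lambda'\tau}\,\mathbb EW(\phi)^2$, a contradiction.

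*The remaining modes.* Choose $\theta\in(1/2,\lambda)$ larger than every eigenvalue other than $1$ and $\lambda$. Let $r$ be bounded and orthogonal to $\pi$ and $\mathcal H_\lambda$. The last part of Lemma 4.1 gives $\|\mathcal A^jr\|_\infty\le c\theta^j$, so (6) gives $\mathbb E|m_s(\mathcal Ar)|\le ce^{\theta s}$. For $\theta'\in(\theta,\lambda)$, it follows that $\int_0^\infty e^{-\theta's}|m_s(\mathcal Ar)|\,ds$ is almost surely finite.

For any bounded $\varphi$, the martingale
$$m_s(\varphi)-\int_0^sm_u(\mathcal A\varphi)\,du\tag{7}$$
has second moment at most $ce^s$. By Doob's inequality and the Borel–Cantelli lemma, it is almost surely $o(e^{\theta s})$. Taking $\varphi=r$ shows that $m_s(r)=o(e^{\lambda s})$.

Put $W=W(\pi)/\|\pi\|^2>0$, and define $\Psi\in\mathcal H_\lambda$ by $\langle\phi,\Psi\rangle=W(\phi)$. Decomposing a bounded $\varphi$ into its three components, we obtain, almost surely,
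$$m_s(\varphi)=e^sW\langle\varphi,\pi\rangle+e^{\lambda s}\langle\varphi,\Psi\rangle+o(e^{\lambda s}).\tag{8}$$

*Conclusion.* By (8), the number of stored points is asymptotic to $C^+We^s$. Applying (8) to $f-\mu^+(f)$ proves (i) and (ii) at the ends of lives, with $\Phi=(C^+W)^{-\lambda}\Psi$. The number of points stored in one life is a jump of (7) with $\varphi=1$. It is therefore $o(e^{\theta s})$, and (ii) holds along all $n$.

For (iii), let $J_s(f)$ be the sum of $I(f)$ over the lives run by time $s$. Under Assumption 2, $\mathbb E_xT^2=2G^21(x)$ is bounded. As for (7), the martingale $J_s(f)-\int_0^sm_u(Gf)\,du$ is $o(e^{\theta s})$. Now use (8), (3) and $\langle Gf,\Psi\rangle=\lambda\int f\Psi\,dx$ to get
$$J_s(f)=e^sW\pi(f)+e^{\lambda s}\int f\Psi\,dx+o(e^{\lambda s}).$$
The elapsed real time is $t=J_s(1)\sim We^s$, and a single life lasts $o(e^{\theta s})$. Applying the expansion to $f-\pi(f)$ proves (iii). ∎

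### 4.5. Single-use Restore

The following notation covers both samplers of Section 3. Step $i$ takes a point $Y_i$, from the pool or fresh, and adds a point measure $\xi_i$ to the pool. For single-use Restore a step is one life. Let $S_n$ be the pool after step $n$, and let $F_n$ be the point measure of the fresh draws so far.

**Lemma 4.4.** *We have*
$$S_n-F_n=\sum_{i\le n}(\xi_i-\delta_{Y_i}).\tag{9}$$
*If $\varphi\ge0$ is bounded and $D=\max_{n\le N}|S_n(\varphi)-F_n(\varphi)|$, then*
$$F_N(\varphi)\le\|\varphi\|_\infty+D,\qquad S_N(\varphi)\le\|\varphi\|_\infty+2D.$$

*Proof.* Identity (9) counts the points entering and leaving the pool. If the last fresh draw is made at step $j\le N$, then $S_{j-1}=0$, so $F_{j-1}(\varphi)\le D$. Both bounds follow. ∎

**Theorem 4.5.** *Suppose that Assumptions 1 and 2 hold, and let $T_N$ be the duration of the first $N$ lives of single-use Restore. For any $\mu_0$, the tours are almost surely finite, $\mathbb ES_N(1)^2\le cN$, and for bounded measurable $f$,*
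$$\mathbb E\Big|\frac1{T_N}\int_0^{T_N}f(X_t)\,dt-\pi(f)\Big|^2\le\frac cN.$$

*Proof.* Within a tour, $S_n(\pi)$ is a nonnegative martingale, so it converges. By Jensen's inequality, each life stores nothing with probability at least $e^{-\|\mathcal A1\|_\infty}$. Such a life, if started from the pool, lowers $S_n(\pi)$ by at least $\min_{\mathcal X}\pi$. Hence the tour ends.

Write $O_2(\sqrt N)$ for a variable with second moment at most $cN$. Since $\mathcal A\pi=\pi$, (9) shows that $S_n(\pi)-F_n(\pi)$ is a martingale whose increments have bounded variance. By Doob's inequality and Lemma 4.4, both $S_N(\pi)$ and $F_N(\pi)$ are $O_2(\sqrt N)$. The pool lies in $\mathcal X$, so $S_N(1)=O_2(\sqrt N)$. The martingale $F_n(\pi)-\mu_0(\pi)F_n(1)$ has bounded increments, so also $F_N(1)=O_2(\sqrt N)$.

Suppose that $\pi(f)=0$. By (3), $Gf$ is orthogonal to $\pi$. Lemma 4.1 then shows that $g=\sum_{j\ge0}\mathcal A^jGf$ converges uniformly, and $g=Gf+\mathcal Ag$. Thus
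$$\sum_{i\le n}\big(I_i(f)+\xi_i(g)-g(Y_i)\big)$$
is a martingale whose increments have bounded variance. By (9), $\sum_{i\le N}I_i(f)=O_2(\sqrt N)$.

Apply this to $f=\kappa^--C^+$. Since $I_i(\kappa^-)$ and $\xi_i(1)$ have the same conditional mean, (9) gives
$$C^+T_N=\sum_{i\le N}\xi_i(1)+O_2(\sqrt N)=N+O_2(\sqrt N).$$
Hence $\mathbb P(C^+T_N<N/2)\le c/N$. The estimator is bounded, and the result follows. ∎

Because $F_N(1)$ is only of order $\sqrt N$, these tours have infinite mean. The same mechanism gives tours of finite mean, without the constraint on $C$ in standard Restore.

**Proposition 4.6.** *Suppose that Assumption 1 holds. Let $\mu$ be any continuous density and $C$ any positive constant. Run single-use Restore with $\mu_0=\mu$ and with $\tilde\kappa$ replaced by $\tilde\kappa+k$, where $k=C\mu/\pi$. Then, for measurable $f\ge0$,*
$$\mathbb E\int_{\rm tour}f(X_t)\,dt=\frac{\pi(f)}C.$$
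*In particular, if $k=\tilde C\mu e^U$ for a chosen $\tilde C>0$, then $\tilde C$ times the duration of a tour is an unbiased estimator of $Z$.*

*Proof.* By the first-moment formula for branching Brownian motion and symmetry of the Feynman–Kac kernel, the expected integral of $f$ over the whole family of a fresh point is
$$\int f(x)\int_0^\infty\mathbb E_x\Big[e^{-\int_0^t(\tilde\kappa+k)(B_s)ds}\mu(B_t)\Big]dt\,dx.$$
Let $V$ be Brownian motion with drift $\nabla\log\pi$. It is symmetric with respect to the finite measure $\pi^2dx$, and hence is nonexplosive and recurrent. By Girsanov's theorem, the inner integral equals
$$\frac{\pi(x)}C\,\mathbb E_x\int_0^\infty k(V_t)e^{-\int_0^tk(V_s)ds}\,dt=\frac{\pi(x)}C,$$
since recurrence gives $\int_0^\infty k(V_s)\,ds=\infty$. Taking $f=1$ shows that the family has finite expected total duration. The storage rate is bounded, so the family is finite and the tour visits all of it. ∎

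### 4.6. Lifted Restore

Fix $N\ge2$, and put
$$\eta=\big(|\nabla U|^2/\sigma^2-1\big)_+,\qquad\varepsilon=\pi(\eta).$$
Assumptions 1 and 2 are now replaced by the following.

**Assumption 3.** The function $U$ is smooth, $\nabla U$ grows at most linearly, and $|\Delta U|\le\sigma^2/4$. The Poincaré inequality $\operatorname{Var}_\pi F\le C_P\,\pi(|\nabla F|^2)$ holds. Finally, $\mu_0\le M\pi$ and $\varepsilon\le M^{-2}N^{-6}$.

Write $\vartheta=1+\sigma^2C_P$. Let $P_t^0$ be the semigroup of $L$, and let $R=K\int_0^\infty e^{-Kt}P_t^0\,dt$. Then $R$ is the Markov kernel taking $Y_i$ to $X_i$. It is symmetric with respect to $\Gamma$, so it preserves $\Gamma$ and is a contraction on $L^2(\Gamma)$.

**Lemma 4.7.** *We have*
$$\tfrac16\le\bar b\le\tfrac76,\qquad|b-\bar b|\le\eta,\qquad1-\bar b\ge\tfrac1{16}-\tfrac54h.$$

*Proof.* On $[0,1]$ we have $-\frac1{12}\le(1-p)(2-3p)\le2$ and $-\frac13\le(1-p)(1-3p)\le1$. Hence $-\frac23\le\bar\kappa/\sigma^2\le\frac{13}4$, and the first two claims follow. For $p\le2/3$,
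$$\bar\kappa/\sigma^2\ge(1-p)(\tfrac34-3p)\ge\tfrac14-5p^2,$$
because $8p^2-\frac{15}4p+\frac12$ has negative discriminant. For $p>2/3$, we have $\bar\kappa/\sigma^2\ge-\frac23\ge\frac14-5p^2$. ∎

Let $P_t$ be the Feynman–Kac semigroup of $L-\kappa$. By Girsanov's theorem, $P_t(hu)=hQ_tu$, where $Q_t$ is the semigroup of the diffusion with generator
$$L-2(1-p)\nabla U\cdot\nabla_x+2\sigma^2(1-p)\partial_v.$$
Its drift is smooth and grows at most linearly, so $Q_t1=1$. It is reversible with respect to $\widehat\Pi$, and its Dirichlet form is the closure from $C_c^\infty$ of
$$\mathcal E(F)=\tfrac12\widehat\Pi\big(|\nabla_xF|^2+\sigma^2(\partial_vF)^2\big).$$
We first show that $Q_t$ inherits the relaxation time of $\pi$, using a weak Poincaré inequality in the sense of Röckner and Wang (2001).

**Lemma 4.8.** *If $f=f(x)$ satisfies $|f|\le1$ and $\pi(f)=0$, then*
$$\widehat\Pi\big((Q_tf)^2\big)\le e^{-\sigma^2t/(16\vartheta)}+2\vartheta\varepsilon.$$

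*Proof.* Under $\widehat\Pi$, the variable $s=v-U(x)$ is independent of $x\sim\pi$. It has distribution function $p^3$ and density $\omega=3p^3(1-p)$, where $p=(1+e^{-s})^{-1}$. Considering $p^3\le\frac12$ and $p^3\ge\frac12$ separately gives $\omega\ge\frac12\min(p^3,1-p^3)$. By Cheeger's inequality, $\omega$ has Poincaré constant at most $16$. Also $\int|\omega'|=2\max\omega<1$.

For $F\in C_c^\infty$, let $\bar F(x)=\int F(x,U(x)+s)\,\omega(s)\,ds$. Then
$$\nabla\bar F=\int\nabla_xF\,\omega\,ds+\nabla U\int\partial_vF\,\omega\,ds.$$
By integration by parts, the last integral has absolute value at most $\|F\|_\infty$. Using $|\nabla U|^2\le\sigma^2+\sigma^2\eta$ and Jensen's inequality, we get
$$\pi(|\nabla\bar F|^2)\le4\mathcal E(F)+2\sigma^2\varepsilon\|F\|_\infty^2.$$
Conditioning on $x$ now gives
$$\operatorname{Var}_{\widehat\Pi}F\le16\,\widehat\Pi\big((\partial_vF)^2\big)+C_P\,\pi(|\nabla\bar F|^2)\le\frac{32\vartheta}{\sigma^2}\mathcal E(F)+2\vartheta\varepsilon\|F\|_\infty^2.$$
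By approximation and truncation, the final inequality extends to bounded $F$ in the form domain.

Apply it to $Q_tf$, which has mean zero. The function $y(t)=\widehat\Pi((Q_tf)^2)$ satisfies
$$y'=-2\mathcal E(Q_tf)\le-\frac{\sigma^2}{16\vartheta}(y-2\vartheta\varepsilon),$$
and the claim follows. ∎

Next we construct an approximate solution of the Poisson equation for one step of the algorithm.

**Lemma 4.9.** *Let $f$ be bounded, let $t_*>0$, and put $g=Kh\int_0^{t_*}Q_tf\,dt$. Then*
$$R(bh)=h,\qquad R(bg+hf)=g+R(hQ_{t_*}f).$$

*Proof.* Suppose that $\varphi/h$ is bounded. Along a path of the local dynamics,
$$1-e^{-\int_0^t\kappa}=\int_0^t\kappa_s\,e^{-\int_s^t\kappa}\,ds.$$
The Markov property gives $P_t^0\varphi-P_t\varphi=\int_0^tP_s^0(\kappa P_{t-s}\varphi)\,ds$. All integrals converge absolutely, because $P_t|\varphi|\le\|\varphi/h\|_\infty$ and $\kappa$ grows at most quadratically. Taking Laplace transforms shows that $\psi=K\int_0^\infty e^{-Kt}P_t\varphi\,dt$ satisfies
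$$\psi=R(\varphi-\kappa\psi/K).$$
For $\varphi=h$ we have $\psi=h$, which gives the first identity.

For the second, take $\varphi=g+hf-hQ_{t_*}f$. Since $P_sg=K\int_s^{s+t_*}P_t(hf)\,dt$, integration by parts gives $\psi=g$. ∎

The errors in these identities are small in $\Pi$-mean. The next lemma transfers such bounds to the points actually visited.

**Lemma 4.10.** *There is a stopping time $\rho$ such that $\mathbb P(\rho\le N)\le cMN^3\varepsilon$ and, for every measurable $\varphi\ge0$,*
$$\mathbb E\sum_{i\le N\wedge\rho}\varphi(Y_i)\le cMN^2\,\Pi(\bar b\varphi).\tag{10}$$

*Proof.* By symmetry, the measure $\nu=(\bar b\Pi)R$ has density $\bar h=R(\bar bh)$ with respect to $\Gamma$. Lemmas 4.7 and 4.9 give
$$\Gamma(|\bar h-h|)\le\Gamma(\eta h)=\varepsilon.$$
The set $\mathcal B=\{\bar h>(1+1/N)h\}$ therefore satisfies $\nu(\mathcal B)\le(N+1)\varepsilon$. Let $\rho$ be the first $i$ with $X_i\in\mathcal B$.

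Give fresh points generation $0$, and give the copies of $X_i$ the generation of $Y_i$ plus one. Define
$$\alpha_j(\varphi)=\mathbb E\sum_{i\le N\wedge\rho}\varphi(Y_i)\,\mathbf 1\{Y_i\text{ has generation }j\}.$$
The law of a fresh point is at most $M\Pi$, so $\alpha_0\le6MN\,\bar b\Pi$.

A point counted by $\alpha_{j+1}$ was created at a step strictly before $N\wedge\rho$, and thus lies outside $\mathcal B$. Each copy is used at most once, so
$$\alpha_{j+1}(\varphi)\le\alpha_j\big(R(\mathbf 1_{\mathcal B^c}\bar b\varphi)\big).$$
Since $\nu\le(1+1/N)\Pi$ on $\mathcal B^c$, induction gives $\alpha_j\le6MN(1+1/N)^j\,\bar b\Pi$. Summing over $j<N$ proves (10).

Finally, take $\varphi=R\mathbf 1_{\mathcal B}$. The left side of (10) is then $\mathbb P(\rho\le N)$, and the right side is $cMN^2\nu(\mathcal B)$. ∎

We can now prove the main result.

**Theorem 4.11.** *There is an absolute constant $c$ such that, under Assumption 3 and in every dimension, the output of Algorithm 1 satisfies*
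$$\big(\mathbb E|\hat f_N-\pi(f)|^2\big)^{1/2}\le c\,\|f\|_\infty\,\frac{(1+\sigma^2C_P)\log(MN)}{\sqrt N}$$
*for all bounded measurable $f$.*

*Proof.* We may assume that $\pi(f)=0$ and $|f|\le1$. Since $|\hat f_N|\le1$, we may also assume that $\vartheta\le N$. Set
$$t_*=96\,\vartheta\sigma^{-2}\log(MN),\qquad H=Kt_*=384\,\vartheta\log(MN).$$
Let $g$ be as in Lemma 4.9, so that $|g|\le Hh$. With $r=R(h\eta+h|Q_{t_*}f|)$, Lemmas 4.7 and 4.9 give
$$|R(\bar bh)-h|\le r,\qquad|R(\bar bg+hf)-g|\le Hr.\tag{11}$$

*The remainder.* Put $\Sigma=\sum_{i\le N}r(Y_i)$. Since $\Pi\le\Gamma$, we have $\Pi R(h\eta)\le\varepsilon$. Since $R$ is a contraction on $L^2(\Gamma)$, Lemma 4.8 gives
$$\Pi R(h|Q_{t_*}f|)\le\|h\|_{L^2(\Gamma)}\|hQ_{t_*}f\|_{L^2(\Gamma)}=\tfrac13\|Q_{t_*}f\|_{L^2(\widehat\Pi)}\le M^{-1}N^{-5/2}.$$
By Lemma 4.10 and Markov's inequality,
$$\mathbb P(\Sigma>\sqrt N)\le cMN^3\varepsilon+cMN^{3/2}\,\Pi(r)\le c/N.\tag{12}$$

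*Three martingales.* Here $\xi_i$ consists of the copies of $X_i$. Define
$$\begin{aligned}
A_n&=\sum_{i\le n}\big[\xi_i(h)-R(\bar bh)(Y_i)\big],\\
A'_n&=\sum_{i\le n}\big[\xi_i(g)+h(X_i)f(x_i)-R(\bar bg+hf)(Y_i)\big],\\
A''_n&=F_n(1-3h)+\sum_{i\le n}\big[\xi_i(1)-\bar b(X_i)\big].
\end{aligned}$$
These are martingales. For the last one, this uses the fact that $h$ has mean $1/3$ at a fresh point. Their increments are bounded by $2$, $6H$ and $3$ respectively. With $A^*=\max_{n\le N}|A_n|$, Doob's inequality gives
$$\mathbb E(A^*)^2+H^{-2}\,\mathbb E(A'_N)^2+\mathbb E(A''_N)^2\le cN.\tag{13}$$
By (9) and (11), Lemma 4.4 applies to $h$ with $D\le A^*+\Sigma$. Hence
$$F_N(h)\le1+A^*+\Sigma,\qquad S_N(h)\le1+2A^*+2\Sigma.\tag{14}$$

*The numerator.* Identity (9), applied to $g$, gives
$$\sum_{i\le N}h(X_i)f(x_i)=A'_N+F_N(g)-S_N(g)+\sum_{i\le N}\big[R(\bar bg+hf)-g\big](Y_i).$$
Using $|g|\le Hh$, (11) and (14), we obtain
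$$\Big|\sum_{i\le N}h(X_i)f(x_i)\Big|\le|A'_N|+H(2+3A^*+4\Sigma).\tag{15}$$

*The denominator.* Identity (9), applied to the constant $1$, gives
$$0\le S_N(1)=3F_N(h)+A''_N-\sum_{i\le N}\big(1-\bar b(X_i)\big).$$
By Lemma 4.7 and (14),
$$\frac54\sum_{i\le N}h(X_i)\ge\frac N{16}-3(1+A^*+\Sigma)-|A''_N|.\tag{16}$$

*Conclusion.* Let $\Omega_0$ be the event that $\Sigma\le\sqrt N$ and $3(1+A^*+\sqrt N)+|A''_N|\le N/32$. By (12), (13) and Markov's inequality, $\mathbb P(\Omega_0^c)\le c/N$. On $\Omega_0$, (16) shows that the denominator of $\hat f_N$ is at least $N/40$. Therefore (13) and (15) give
$$\mathbb E\hat f_N^2\le\frac cN+\Big(\frac{40}N\Big)^2\,\mathbb E\Big(|A'_N|+H(2+3A^*+4\sqrt N)\Big)^2\le\frac{cH^2}N.\qquad∎$$

**Corollary 4.12.** *Suppose that $U$ is smooth with $-\beta I\preceq\nabla^2U\preceq\beta I$, that $\pi$ has Poincaré constant $C_P$, and that $\mu_0\le M\pi$. Then Algorithm 1 with*
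$$\sigma^2=4\beta\big(d+6\log(MN)\big)$$
*satisfies (1).*

*Proof.* The gradient grows at most linearly and $|\Delta U|\le\beta d\le\sigma^2/4$. It remains to bound $\varepsilon$. We use the known fact that $\nabla U$ is sub-Gaussian under $\pi$ (Negrea, 2022), whose proof is short.

We have $U(x-y)\le U(x)-y\cdot\nabla U(x)+\beta|y|^2/2$. Exponentiating and integrating in $x$ gives $\pi(e^{y\cdot\nabla U})\le e^{\beta|y|^2/2}$. Averaging over $y\sim\mathcal N(0,I/(2\beta))$ gives $\pi(e^{|\nabla U|^2/(4\beta)})\le2^{d/2}$. Since $u_+\le e^u$,
$$\varepsilon\le\frac{4\beta}{\sigma^2}\,2^{d/2}e^{-\sigma^2/(4\beta)}\le(MN)^{-6}.$$
Thus Assumption 3 holds, and Theorem 4.11 applies. ∎

## 5. Examples

### 5.1. Gaussian distribution

For $\pi=\mathcal N(0,I)$ we have $\tilde\kappa=(|x|^2-d)/2$. The operator $-\frac12\Delta+\tilde\kappa$ has spectral gap $1$, and $\kappa^-\le d/2$. For $\phi\in\mathcal H_\lambda$ it follows that
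$$(\lambda^{-1}-1)\|\phi\|^2=\mathcal Q(\phi)-\|\phi\|^2\ge\min_{u\in\mathbb R}\int(\phi-u\pi)^2\,dx\ge\frac2d\|\phi\|^2.$$
Together with Proposition 4.2, this gives
$$\frac2{d+2}\le\gamma<\frac4{d+2}.$$
When $d=25$, the dimension at which McKimm et al. (2022) saw no convergence, every admissible target has $\gamma<4/27$. Asymptotically, halving the error of adaptive Restore then takes a run more than $100$ times longer.

### 5.2. A perturbed Gaussian distribution

This example shows that the auxiliary coordinate cannot simply be omitted.

**Proposition 5.1.** *There are absolute constants $c_1,c_2>0$ such that, for all large $d$, some target satisfying Assumptions 1 and 2 and $\frac12I\preceq\nabla^2U\preceq2I$ has the following property. For each $N\le e^{c_2d}$, the time average of $\operatorname{sign}(x_1)$ over $N$ lives of single-use Restore, with $\mu_0=\mathcal N(0,I)$, has error at least $c_1$ with probability at least $1/3$.*

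*Proof.* In this proof constants do not depend on $d$, and $x_1$ is the first coordinate of $x$. Let $\pi_0=\mathcal N(0,I)$, and let $O_t$ be the Ornstein–Uhlenbeck semigroup with generator $\mathcal D=\frac12\Delta-x\cdot\nabla$. Fix a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[0,0.7]$ and to $0$ on $[0.8,\infty)$. Put
$$\varphi(x)=x_1e^{-x_1^2}\chi(|x|^2/d),\qquad u=\int_0^\infty O_t\varphi\,dt.$$
The gradient of $\varphi$ and the operator norm of its Hessian are bounded by a constant. The same holds for $u$, because $\nabla O_t=e^{-t}O_t\nabla$.

Let $y=e^{-t}|x_1|$. Oddness in $x_1$ gives $|O_t\varphi(x)|\le cy$, and the bound $|\varphi|\le c/(1+|x_1|)$ gives $|O_t\varphi(x)|\le c/y$. Integrating in $t$ shows that $|u|\le c$. Also $\mathcal Du=-\varphi$.

For a small absolute $\delta>0$, the density $\pi=\pi_0(1+\delta u)$ therefore satisfies the stated Hessian bounds. Its signed rate is
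$$\frac{|x|^2-d}2-\frac{\delta\varphi}{1+\delta u}.$$
This equals the Gaussian rate outside the ball $\{|x|^2\le0.8d\}$, so both assumptions hold.

The function $O_t\varphi$ has the sign of $x_1$. Hence
$$\pi(\operatorname{sign}x_1)\ge\delta\int_1^2\pi_0\big(\operatorname{sign}(x_1)\,O_t\varphi\big)\,dt.$$
For $t\ge1$, the law $\pi_0O_t$ is a centred isotropic Gaussian with variance below $0.6$. Replacing $\chi$ by $1$ thus changes the integral by $o(1)$ as $d\to\infty$, and leaves a positive number independent of $d$. So $\pi(\operatorname{sign}x_1)\ge c_1$.

Now run the sampler for $\pi_0$. Within a tour, the sum of $e^{-|x|^2/2}$ over the current position and the pool is a nonnegative local martingale. A tour started with $|x|^2\ge0.9d$ therefore reaches the ball with probability at most $e^{-d/20}$. A fresh point has $|x|^2<0.9d$ with exponentially small probability.

For small $c_2$, the samplers for $\pi_0$ and $\pi$ can thus be coupled to agree for $N$ lives with probability $1-o(1)$. By symmetry, the estimate for $\pi_0$ is nonpositive with probability at least $1/2$. ∎

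### 5.3. Strongly log-concave distributions

Suppose that $U$ is smooth with $\alpha I\preceq\nabla^2U\preceq\beta I$, and put $\varkappa=\beta/\alpha$. Then $C_P\le1/\alpha$ (Bakry, Gentil and Ledoux, 2014). If $x^*$ is the mode and $\mu_0=\mathcal N(x^*,\beta^{-1}I)$, comparison of densities gives $M\le\varkappa^{d/2}$.

By Corollary 4.12, lifted Restore reaches root mean squared error $\delta\|f\|_\infty$ in
$$N=\widetilde O(\varkappa^2d^4\delta^{-2})$$
steps, where $\widetilde O$ hides logarithmic factors. If $M$ is polynomial in $d$, then $\widetilde O(\varkappa^2d^2\delta^{-2})$ steps suffice. The latter case includes the target and the initial distribution of Proposition 5.1.

### 5.4. Logistic regression model

Consider logistic regression with $m$ observations, covariate vectors of norm at most $1$, and independent standard logistic priors on the $d$ coefficients. Then $|\nabla U|\le m+\sqrt d$ and $0\le\Delta U\le m/4+d/2$. The posterior is log-concave, so $C_P<\infty$, and any Gaussian $\mu_0$ has $M<\infty$.

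With $\sigma=m+\sqrt{2d}$ we have $\bar\kappa=\kappa$ and $\varepsilon=0$. Algorithm 1 then involves no truncation, and Theorem 4.11 holds for every $N$ with this single value of $\sigma$.

## 6. Discussion

Two separate effects make Brownian Restore hard to use in high dimensions. Reusing stored points limits the exponent of convergence to less than $4/(d+2)$. The mismatch between $\pi$ and $\pi^2$ can then make the constant exponentially large, even after the exponent is repaired. Regeneration without replacement removes the first effect and lifting removes the second. Together they give a minimal regeneration sampler of polynomial complexity that never needs a draw from $\mu^+$.

The results have limits. The powers of $d$ in Section 5.3 are worse than those of the best samplers with gradient-driven moves (Altschuler and Chewi, 2024), and we have not tried to optimise constants or test the method numerically. Theorem 4.3 covers the algorithm for which McKimm et al. (2022) proved convergence, but not the short-term memory variant used in their experiments. Finally, Proposition 4.6 gives tours of finite mean and unbiased normalising constants, but no bound in terms of $d$. Whether these can be obtained at polynomial cost from a poor initial distribution, without tempering, remains open.

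## References

Altschuler, J. M. and Chewi, S. (2024). Faster high-accuracy log-concave sampling via algorithmic warm starts. *J. ACM* **71**.

Anderson, J. B. (1975). A random-walk simulation of the Schrödinger equation: $\mathrm H_3^+$. *J. Chem. Phys.* **63**.

Athreya, K. B. and Karlin, S. (1968). Embedding of urn schemes into continuous time Markov branching processes and related limit theorems. *Ann. Math. Statist.* **39**.

Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

Benaïm, M. and Cloez, B. (2015). A stochastic approximation approach to quasi-stationary distributions on finite spaces. *Electron. Commun. Probab.* **20**.

Blanchet, J., Glynn, P. and Zheng, S. (2016). Analysis of a stochastic approximation algorithm for computing quasi-stationary distributions. *Adv. Appl. Probab.* **48**.

El Soufi, A. and Ilias, S. (2000). Second eigenvalue of Schrödinger operators and mean curvature. *Comm. Math. Phys.* **208**.

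Gilks, W. R., Roberts, G. O. and Sahu, S. K. (1998). Adaptive Markov chain Monte Carlo through regeneration. *J. Amer. Statist. Assoc.* **93**.

Grassberger, P. (1997). Pruned-enriched Rosenbluth method: simulations of θ polymers of chain length up to 1 000 000. *Phys. Rev. E* **56**.

Hersch, J. (1970). Quatre propriétés isopérimétriques de membranes sphériques homogènes. *C. R. Acad. Sci. Paris* **270**.

Janson, S. (2004). Functional limit theorems for multitype branching processes and generalized Pólya urns. *Stochastic Process. Appl.* **110**.

Janson, S., Mailler, C. and Villemonais, D. (2021). Fluctuations of balanced urns with infinitely many colours. arXiv:2111.13571.

Kook, Y. and Vempala, S. S. (2025). Sampling and integration of logconcave functions by algorithmic diffusion. *Proc. 57th ACM Symposium on Theory of Computing*.

McKimm, H., Wang, A. Q., Pollock, M., Robert, C. P. and Roberts, G. O. (2022). Sampling using adaptive regenerative processes. arXiv:2210.09901.

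Mykland, P., Tierney, L. and Yu, B. (1995). Regeneration in Markov chain samplers. *J. Amer. Statist. Assoc.* **90**.

Neal, R. M. (2003). Slice sampling. *Ann. Statist.* **31**.

Negrea, J. (2022). *Approximations and Scaling Limits of Markov Chains with Applications to MCMC and Approximate Inference*. PhD thesis, University of Toronto.

Nemec, N. (2010). Diffusion Monte Carlo: exponential scaling of computational cost for large systems. *Phys. Rev. B* **81**.

Pollock, M., Fearnhead, P., Johansen, A. M. and Roberts, G. O. (2020). Quasi-stationary Monte Carlo and the ScaLE algorithm. *J. R. Stat. Soc. Ser. B* **82**.

Röckner, M. and Wang, F.-Y. (2001). Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *J. Funct. Anal.* **185**.

Wang, A. Q., Kolb, M., Roberts, G. O. and Steinsaltz, D. (2019). Theoretical properties of quasi-stationary Monte Carlo methods. *Ann. Appl. Probab.* **29**.

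Wang, A. Q., Pollock, M., Roberts, G. O. and Steinsaltz, D. (2021). Regeneration-enriched Markov processes with application to Monte Carlo. *Ann. Appl. Probab.* **31**.
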